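\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\col}{\mathrm{col}}

\title{\bf Global stabilization of a frictionless manipulator by locally Lipschitz output feedback can be impossible under sensor and actuator lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether observers and controllers for a rigid manipulator can do without a bound on the joint speeds when both the position sensors and the torque drives have first-order lags. The answer is negative for an open set of frictionless three-joint revolute robots with vertical first axis and no joint limits, which includes a spherical wrist. This holds however short the lags are, and with an exactly known model. Whenever a finite-dimensional, locally Lipschitz output feedback makes a set point or a bounded trajectory uniformly asymptotically stable, the closed loop has a motion whose kinetic energy grows at least linearly in time, while the measurements and the controller state stay arbitrarily close to their nominal values. For each such controller, a fast nonconvergent motion survives sufficiently small viscous friction. Moreover, no observer for these frictionless robots is both globally convergent and tolerant to small noise. In contrast, for frictionless two-joint arms and a class of anthropomorphic arms, a reduced-order observer with a scheduled gain yields uniform global asymptotic tracking.
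\end{abstract}

\section{Introduction}
The controller of a robotic manipulator usually receives the joint positions and has to infer the velocities. Since the Coriolis and centrifugal forces are quadratic in the velocity, classical observers such as \cite{NT} are tuned for a known maximum speed. Cristofaro and De Luca \cite{CDL} proposed to drop this requirement by scheduling the gain of a reduced-order observer on the estimated speed, with a local convergence analysis. Such a schedule relies on fast motions being visible in the measurements. Real sensors and drives, however, have finite bandwidth.

For ideal sensors the global theory is well developed. A globally exponentially convergent observer is given in \cite{AOV}, and position feedback achieves global regulation \cite{BN} and global tracking \cite{ROS}; see also \cite{Loria}, where dynamics at the input are considered. A manipulator with sensor and actuator lags is still globally feedback linearizable and completely uniformly observable, so it can be stabilized semiglobally by output feedback \cite{TP}. It also has no finite escape times, so the classical obstruction to global output feedback \cite{MPD} does not apply. One might thus expect a suitable gain schedule to recover a global result.

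In this paper we prove that this expectation is wrong. For an open set of frictionless three-joint revolute robots with vertical first axis, no joint limits and both lags, no finite-dimensional, locally Lipschitz output feedback makes any bounded closed-loop solution uniformly globally asymptotically stable (Theorems~\ref{thm:main} and~\ref{thm:wrist}). This includes the regulation of a set point. Stability here refers to the whole loop, controller state included, and time-varying controllers are required to be bounded and Lipschitz on bounded sets, uniformly in time. The reason is that a robot with chaotic free motion can tumble at high speed while its \emph{mean} position follows any prescribed slow law. It can therefore imitate a slow robot in front of the controller, and it can modify the imitation so as to draw energy from the drives forever. The same motions rule out noise-tolerant global observers (Theorem~\ref{thm:obs}). We also show that frictionless two-joint arms and a class of anthropomorphic arms cannot hide their speed, and for them we give a global design (Theorem~\ref{thm:pos}).

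Several ideas come from earlier work. Unbounded energy growth in forced geodesic flows is Mather's acceleration phenomenon \cite{BT,DLS}. Switching among the orbits of a horseshoe to gain energy, or to steer slow variables, was developed for Hamiltonian systems in \cite{GT,BG,BDG}. We need, and prove, a version that holds for all time, admits an arbitrary controller as the slow system, and confines the unwrapped joint angles. That stability against \emph{all} passive environments requires passivity is known from \cite{CH}; here a single fixed robot plays the role of those environments. The positive result combines a high-gain observer with a state norm estimator, as in \cite{AP,PA}, and uses the triangular structure known from \cite{MAV}. Its new ingredient is a speed bound computed from lagged positions.

Section~\ref{sec:setup} introduces the model and the class of controllers. The hidden motions are constructed in Section~\ref{sec:hidden} under a geometric assumption, and Section~\ref{sec:limits} derives the impossibility results. Section~\ref{sec:schedule} presents the global design for arms. The geometric assumption is verified for a wrist in Section~\ref{sec:wrist}, and Section~\ref{sec:concl} discusses the scope of the results.

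\section{Manipulator setup with lags}\label{sec:setup}
We consider a serial robot with $n\ge2$ revolute joints and no joint limits,
\begin{equation}\label{eq:robot}
M(q)\ddot q+C(q,\dot q)\dot q+F\dot q+g(q)=\tau,\qquad q\in\R^n.
\end{equation}
The sensor reading $y$ and the torque $\tau$ obey
\begin{equation}\label{eq:lags}
t_s\dot y=q-y,\qquad t_a\dot\tau=u-\tau,
\end{equation}
where $u$ is the control input and $t_s,t_a>0$ are arbitrary known constants. Both $y$ and $\tau$ are available for feedback.

\begin{ass}\label{ass:model}
The model has the following standard properties:
\begin{itemize}
\item $M(q)$ is symmetric, positive definite and independent of $q_1$, and $C$ is formed from its Christoffel symbols;
\item $g=\nabla U$, and $M$ and $U$ are smooth and $2\pi$-periodic in each $q_i$;
\item $F$ is constant, symmetric and positive semidefinite.
\end{itemize}
\end{ass}

This assumption is in force throughout. We write $m_{ij}$ for the entries of $M$ and $e_i$ for the coordinate vectors. The letter $K$ denotes positive constants that may change from line to line. The kinetic energy $T=\frac12\dot q^\top M\dot q$ and the momentum $p=M\dot q$ satisfy
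\begin{equation}\label{eq:balance}
\dot T=(\tau-g-F\dot q)^\top\dot q,\qquad \dot p_1=(\tau-g-F\dot q)_1 .
\end{equation}
By the first identity, the state $x=\col(q,\dot q,y,\tau)$ cannot escape in finite time under a locally integrable input. Moreover, $x$ is a smooth function of $(y,\dot y,\ddot y,y^{(3)})$, and $u$ enters $y^{(4)}$ through the invertible matrix $M^{-1}/(t_st_a)$.

A map of time and state is called \emph{regular} if it is bounded and jointly Lipschitz on $\R\times\mathcal B$ for every bounded set $\mathcal B$. For time-invariant maps this just means locally Lipschitz. A \emph{regular controller} is a system
\[
\dot\eta=f_c(t,\eta,y,\tau),\qquad u=h_c(t,\eta,y,\tau)
\]
of any finite order, with $f_c$ and $h_c$ regular. Setting $\xi=\col(y,\tau,\eta)$, the lags and the controller together take the form
\begin{equation}\label{eq:xi}
\dot\xi=f(t,\xi)+Gq,
\end{equation}
with $f$ regular and $G$ constant. The rows of $G$ that correspond to $\tau$ vanish, so $\dot\tau$ is a regular function of $(t,\xi)$ alone.

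\section{Fast motions hidden from the sensors}\label{sec:hidden}
The aim of this section is to construct fast motions with a prescribed mean position. No input is used for this purpose: only the initial position and velocity of the robot are chosen.

\subsection{Steerable free motion}
Let $n\ge3$. The unforced, frictionless motions with unit speed and $p_1=0$ are the orbits of the vector field
\[
Z:\quad q'=\theta,\qquad \theta'=-M(q)^{-1}C(q,\theta)\theta
\]
on the manifold $\N=\{(q,\theta):\theta^\top M\theta=1,\ (M\theta)_1=0\}$. Ignoring $q_1$ and taking the other angles modulo $2\pi$ gives a flow on a compact manifold $\N_0$ of dimension $2n-3$.

Let $\B$ be the closed unit ball of $\R^{n-2}$. A \emph{window} is a piece of smooth hypersurface of $\N_0$, transverse to the flow, with $C^1$ coordinates $(a,b)\in3\B\times3\B$. A \emph{passage} from a window $\Sigma$ to a window $\Sigma'$ is a $C^1$ family of orbit segments of positive duration, indexed by $(\alpha,b)\in2\B\times2\B$, that run
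\begin{equation}\label{eq:passage}
\text{from }\ (A(\alpha,b),\,b)\in\Sigma\quad\text{to }\ (\alpha,\,B(\alpha,b))\in\Sigma' .
\end{equation}
Here $A$ and $B$ must be bounded by $1/4$ and $1/4$-Lipschitz for the norm $\max\{\|\alpha\|,\|b\|\}$. This is the usual cross form of a branch of a horseshoe, as in \cite{GT}. The \emph{displacement} $d(\alpha,b)\in\R^n$ of the passage is the change of $q$ along a lift of the segment to $\N$.

\begin{ass}\label{ass:steer}
The following two conditions hold:
\begin{itemize}
\item $U$ is independent of $q_1$, as happens when the first axis is vertical;
\item there is a window $\Sigma_0$ such that, for every unit vector $\nu\in\R^n$, some finite chain of consecutive passages from $\Sigma_0$ back to $\Sigma_0$ has displacements $d^1,d^2,\dots$ with $\sum_i\min\nu^\top d^i>0$.
\end{itemize}
\end{ass}

In words, the free robot has a repertoire of maneuvers that can follow one another in any order and can advance the joints in any direction.

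\subsection{Following a slow target}
Let Assumption~\ref{ass:steer} hold and let $h:\R^m\to\R^n$ be Lipschitz. For $\omega=(q,\theta)\in\N$ and $\zeta\in\R^m$, consider
\begin{equation}\label{eq:slowfast}
\omega'=Z(\omega)+Z_1(\omega,\zeta),\qquad \zeta'=Z_2(\omega,\zeta),
\end{equation}
where $Z_1$ is tangent to $\N$, and the sup norms and Lipschitz constants of $Z_1,Z_2$ are at most $\sigma$. We look for a solution along which $\rho=q-h(\zeta)$ obeys a bound depending only on $M$. Rescaling $\zeta$ multiplies $\sigma$ by a fixed factor, so we may take $h$ to be $1$-Lipschitz. Below, $o(1)$ refers to $\sigma\to0$.

By compactness of the unit sphere, there are $c_0>0$ and finitely many chains such that, for every $\nu$, one of them has $\sum_i\min\nu^\top d^i\ge2c_0$. Only these chains are used. Let $\ell_0$ be a common Lipschitz constant of the displacements of their passages.

A point of $\N\times\R^m$ lying over a window is specified by $(a,b)$, by $\gamma=(q_1,\zeta)$, and by the numbers of full turns of $q_2,\dots,q_n$. We call \emph{disc} a graph
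\[
\{(a,b(a),\gamma(a)):a\in\B\}
\]
with fixed numbers of turns, where $b:\B\to\B$ is $1$-Lipschitz and $\gamma$ is $(4\ell_0+1)$-Lipschitz. We claim that, for small $\sigma$, each passage carries part of any disc over its initial window onto a disc over its final window.

Indeed, the solution of \eqref{eq:slowfast} starting at $(A(\alpha,b),b,\gamma)$ crosses the final window, near the unperturbed arrival time, at the point
\begin{equation}\label{eq:arrival}
\bigl(\alpha,\ B(\alpha,b),\ \gamma+(d_1(\alpha,b),0)\bigr)+\Delta(\alpha,b,\gamma),
\end{equation}
where $d_1$ is the first component of $d$. Both the sup norm and the Lipschitz constant of $\Delta$ are $o(1)$. This follows from Gronwall's inequality, applied to solutions and to differences of solutions, and from transversality. The estimate is uniform because the unperturbed segments form a compact family up to translations.

Given a disc and $\alpha\in2\B$, the contraction $a\mapsto A(\alpha,b(a))$ has a unique fixed point $a(\alpha)\in\B$, which is $1/4$-Lipschitz in $\alpha$. Insert the corresponding point of the disc into \eqref{eq:arrival}. As functions of $\alpha$, the three components behave as follows:
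\begin{itemize}
\item the first is the identity up to a term that is $o(1)$ in the sup and Lipschitz norms, so it has a $2$-Lipschitz right inverse on $\B$;
\item the second has sup norm and Lipschitz constant at most $1/4+o(1)$;
\item the third has Lipschitz constant at most $2\ell_0+1/4+o(1)$.
\end{itemize}
Composing with the right inverse gives a disc, and the claim is proved.

There are constants $D_0,D_1$, depending only on the chains, such that for small $\sigma$ the vector $\rho$ varies by at most $D_0$ along a chain and by at most $D_1$ over a disc. Start with a disc over $\Sigma_0$ on which $b=0$, $\gamma$ is constant and $\zeta$ has a prescribed value $\zeta_0$. Choosing $q_1$ and the numbers of turns suitably, we have $\|\rho\|\le D_1+2\pi n$ on it.

Given the current disc, let $\rho_*$ be the value of $\rho$ at $a=0$. Produce the next disc with the chain associated with $\nu=-\rho_*/\|\rho_*\|$, or with any chain if $\rho_*=0$. For small $\sigma$, the increment $D$ of $\rho$ along this chain satisfies $\nu^\top D\ge c_0$, and hence
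\[
\|\rho+D\|^2\le\|\rho\|^2-2c_0\|\rho_*\|+2D_0D_1+D_0^2 .
\]
Put $R_1=(2D_0D_1+D_0^2)/(2c_0)+2\pi n$. If $\|\rho_*\|\ge R_1$, the maximum of $\|\rho\|$ does not increase from this disc to the next. Otherwise it is at most $R_1+D_0+D_1$ on the next disc. Thus, for every $i$, some solution starting on the first disc satisfies
\[
\|\rho\|\le R_0:=R_1+2D_0+D_1
\]
during $i$ chains. The durations of the chains are bounded below and the first disc is compact. A limit of these solutions therefore satisfies the bound forever, which proves the following lemma.

\begin{lem}\label{lem:tether}
Under Assumption~\ref{ass:steer} there is $R_0>0$, depending only on $M$, with the following property. For every Lipschitz $h$ there is $\sigma>0$ such that, for every $\zeta_0$, each system \eqref{eq:slowfast} has a solution with $\zeta(0)=\zeta_0$ and $\|q-h(\zeta)\|\le R_0$ at all nonnegative times.
\end{lem}

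\subsection{Prescribing the mean position}
Let us couple the robot \eqref{eq:robot} to an auxiliary system
\begin{equation}\label{eq:aux}
\dot X=\mathcal F(t,X,q),\qquad \tau=\tau(t,X),\qquad X(0)=X_0,
\end{equation}
and let $\bar q(t,X)$ be the desired mean position. The maps $\mathcal F,\tau,\bar q$ are regular. Fix $\Lambda>\|X_0\|$ and $\delta>0$, and define
\[
w(t)=\int_0^t(q-\bar q)\,dt,\qquad h=\bar q-\frac{R_0}{\delta}\,w .
\]
Then $\dot w=-(R_0/\delta)w+(q-h)$. As long as $\|q-h\|\le R_0$, we obtain
\begin{equation}\label{eq:mimic}
\|w\|\le\delta,\qquad \|q-\bar q\|\le R:=2R_0 .
\end{equation}

To apply Lemma~\ref{lem:tether}, split the velocity as
\[
\dot q=v\theta+\frac{p_1}{m_{11}}e_1,\qquad (q,\theta)\in\N,\qquad v^2=2T-\frac{p_1^2}{m_{11}},\quad v>0 .
\]
From \eqref{eq:balance},
\[
\dot v=\theta^\top(\tau-g-F\dot q)-\tfrac12p_1^2\,\theta^\top\nabla(1/m_{11}).
\]
Substitution in \eqref{eq:robot} shows that $v\dot\theta+v^2M^{-1}C(q,\theta)\theta$ is a polynomial of degree at most one in $v$. Its coefficients are polynomials in $p_1,\tau,F$ that depend smoothly on the point of $\N_0$. In the time $s$ defined by $ds=v\,dt$, the coupled system therefore has the form \eqref{eq:slowfast}, with
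\[
\zeta=(t,X,w,p_1,v),
\]
and every term of $Z_1$ and $Z_2$ carries a factor $1/v$ or $F$.

We take $p_1(0)=0$ and $v(0)=v_0$. To make the bounds global, modify $Z_1$, $Z_2$ and $h$ as follows. Replace $v$ by $\max\{v,v_0/2\}$, and replace $X$ and $p_1$ by their projections onto the balls of radius $\Lambda$. In $\mathcal F$ and in the equation for $w$, replace $q$ by its projection onto the ball of radius $R+1+\sup\|\bar q\|$, where the supremum is over all $t$ and $\|X\|\le\Lambda$. Now $h$ is Lipschitz, independently of $v_0$ and $F$. For $v_0\ge1$ and $\|F\|\le1$ we can take $\sigma=K(1/v_0+\|F\|)$, so the lemma applies when $v_0$ is large and $F$ is small.

Along the resulting solution the projection of $q$ never becomes active, by \eqref{eq:mimic}. For large $v_0$, the other modifications are inactive as long as
\begin{equation}\label{eq:stop}
\|X\|<\Lambda,\qquad |p_1|<\Lambda,\qquad T>T(0)/2 .
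\end{equation}
Under \eqref{eq:stop} we also have $|\dot v|\le K(1+v)$, so $s$ cannot become infinite while $t$ is finite. We have reached the following statement.

\begin{prop}\label{prop:mimic}
Let Assumption~\ref{ass:steer} hold. There is $R>0$, depending only on $M$, with the following property. Given regular maps $\mathcal F,\tau,\bar q$, a point $X_0$ and numbers $\Lambda>\|X_0\|$, $\delta>0$, there are $T_0,f_0>0$ such that, whenever $\|F\|\le f_0$, the system \eqref{eq:robot}, \eqref{eq:aux} has a solution with $p_1(0)=0$ and any prescribed $T(0)\ge T_0$ that exists and satisfies \eqref{eq:mimic} up to the first time, possibly infinite, at which \eqref{eq:stop} fails.
\end{prop}

\section{Limits on observers and output feedback}\label{sec:limits}
Assumption~\ref{ass:steer} holds throughout this section. To keep \eqref{eq:stop} true forever, we compare the fast robot with a slow, frictionless \emph{virtual robot} driven by the same torque,
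\begin{equation}\label{eq:virtual}
M(q_v)\ddot q_v+C(q_v,\dot q_v)\dot q_v+g(q_v)=\tau .
\end{equation}
The mean position will be $\bar q=q_v+\phi(t)$ for a suitable offset $\phi$, so that $q-q_v=\phi+\dot w$. Let $E_v$ be the total energy of the virtual robot. If $\dot\tau$ is Lipschitz, two integrations by parts give
\begin{equation}\label{eq:work}
\int_{t_1}^{t_2}\!\tau^\top\dot q\,dt=\Bigl[E_v+\tau^\top(q-q_v)-\dot\tau^\top w\Bigr]_{t_1}^{t_2}-\int_{t_1}^{t_2}\!\dot\tau^\top\phi\,dt+\int_{t_1}^{t_2}\!\ddot\tau^\top w\,dt .
\end{equation}
Since $g_1=0$, the second identity in \eqref{eq:balance} gives
\begin{equation}\label{eq:mom}
p_1+(Fq)_1-\bigl(M(q_v)\dot q_v\bigr)_1=\text{constant}.
\end{equation}

\subsection{Observers}
Let $F=0$. Let $q^*$ be smooth and periodic, possibly constant, with torque $\tau^*$ and periodic sensor reading $y^*$. Apply Proposition~\ref{prop:mimic} with no auxiliary state and with
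\[
\tau=\tau^*,\qquad q_v=q^*,\qquad \phi=-\mu\dot\tau^*,\quad \mu>0 .
\]
If $y(0)=y^*(0)$, then $y-y^*$ is the response of the sensor to $\phi+\dot w$. Hence
\[
\|y-y^*\|\le\mu\sup\|\dot\tau^*\|+2\delta/t_s ,
\]
which can be made arbitrarily small. By \eqref{eq:mom}, $p_1$ has a bound independent of $T(0)$, and we choose $\Lambda$ larger than this bound. Since $U$ is bounded, \eqref{eq:work} yields
\[
T(t)\ge T(0)-K+\mu\int_0^t\|\dot\tau^*\|^2dt-\delta\int_0^t\|\ddot\tau^*\|\,dt ,
\]
with $K$ independent of $T(0)$. If $\tau^*$ is constant, both integrals vanish. Otherwise, for small $\delta$, the last two terms together are bounded below by an increasing affine function of $t$. In both cases \eqref{eq:stop} never fails when $T(0)$ is large, and the next result follows.

\begin{thm}\label{thm:obs}
Let Assumptions~\ref{ass:model} and~\ref{ass:steer} hold, let $F=0$, and consider a rest state or a smooth periodic solution of \eqref{eq:robot}--\eqref{eq:lags}, with reading $y^*$. For all $\epsilon,V>0$ there is a solution with the same input and the same torque such that
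\[
\|y(t)-y^*(t)\|\le\epsilon,\qquad\|\dot q(t)\|\ge V\qquad\forall t\ge0 .
\]
If the torque is not constant, this solution can be chosen so that $\|\dot q(t)\|^2\ge ct$ for some $c>0$.
\end{thm}

\begin{rem}
Regard an observer with a fixed initial state as an arbitrary rule that turns $(y,\tau,u)$ into a velocity estimate. Hybrid and adaptive gain schedules are included. Call it noise tolerant if, for some $\epsilon>0$, its estimates have a common bound for the nominal input and torque and all readings within $\epsilon$ of $y^*$. Taking $V$ above this bound shows that a noise-tolerant observer fails to converge along some noise-free motion.
\end{rem}

\subsection{A cycle that draws work from the controller}
Now fix a regular controller. Suppose that the frictionless closed loop has a bounded solution $X^*=(q^*,\dot q^*,\xi^*)$ on $[0,\infty)$ that is locally uniformly asymptotically stable. Its torque $\tau^*$ may be constant, so the offset used above is no longer enough. Consider the virtual robot \eqref{eq:virtual} in feedback with
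\begin{equation}\label{eq:offset}
\dot\xi=f(t,\xi)+G\bigl(q_v+\phi(t)\bigr).
\end{equation}
The state is $X=(q_v,\dot q_v,\xi)$, and for $\phi=0$ this is the frictionless closed loop. Starting from $X(t_0)=X^*(t_0)$, we seek a small offset for which the term $-\int\dot\tau^\top\phi\,dt$ in \eqref{eq:work} is positive. The idea is that the apparent angle of the first joint can be shifted at no cost, after which the controller has to vary the torque to bring it back. All constants in this subsection are independent of $t_0\ge0$.

Given $\epsilon_1\in(0,1)$, choose $\delta_0\in(0,\epsilon_1/8)$ such that closed-loop solutions starting within $\delta_0$ of $X^*$ stay within $\epsilon_1/4$ of it and converge to it uniformly. For $\lambda\in\{0,\pm\delta_0\}$, let $X^\lambda$ be the closed-loop solution that starts from $X^*(t_0)$ with the position shifted by $\lambda e_1$, and let $\tau^\lambda$ be its torque. Choose $L_0$ so that $X^\lambda$ is within $\delta_0/2$ of $X^*$ at time $t_0+L_0$.

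The motion $q^*+\lambda e_1$ has the same initial position and velocity as $X^\lambda$, is produced by $\tau^*$, and keeps the distance $|\lambda|$ from $q^*$. Gronwall's inequality for \eqref{eq:virtual} therefore gives $a_0>0$ with
\[
\max_{[t_0,t_0+L_0]}\|\tau^\lambda-\tau^*\|\ge2a_0\qquad\text{for }\lambda=\pm\delta_0 .
\]
Call $\lambda$ \emph{admissible} if there are $t_1\in[t_0,t_0+L_0]$ and a unit vector $\nu$ such that
\[
\nu^\top\bigl(\tau^\lambda(t_0)-\tau^\lambda(t_1)\bigr)\ge a_0 .
\]
The three torques agree at $t_0$. By the triangle inequality, either $0$ is admissible or both $\delta_0$ and $-\delta_0$ are.

For an admissible $\lambda$, and for $L\ge L_0$ and $\mu>0$ to be chosen, take
\begin{equation}\label{eq:phi}
\phi=\lambda e_1\mathbf 1_{[t_0,t_0+L]}+\mu\nu\,\mathbf 1_{[t_0,t_1]} .
\end{equation}
On $[t_0,t_0+L]$ the shifted state $(q_v+\lambda e_1,\dot q_v,\xi)$ solves \eqref{eq:virtual}, \eqref{eq:offset} with only the second term of \eqref{eq:phi} as its offset. Fix $\mu\le1/2$ so small that this state is within $\min\{a_0,\delta_0\}/2$ of $X^\lambda$ on $[t_0,t_0+L_0]$. At time $t_0+L_0$ it is then within $\delta_0$ of $X^*$, and afterwards it follows the closed loop. We can thus fix $L$, the same for all $\lambda$, such that
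\[
\delta_0\|\tau(t_0+L)-\tau^*(t_0+L)\|\le\mu a_0/4 .
\]
The unshifted state stays within $\epsilon_1/2$ of $X^*$ on $[t_0,t_0+L]$, and
\begin{align*}
-\int\dot\tau^\top\phi\,dt&=\lambda\bigl(\tau_1(t_0)-\tau_1(t_0+L)\bigr)+\mu\nu^\top\bigl(\tau(t_0)-\tau(t_1)\bigr)\\
&\ge\lambda\bigl(\tau_1^*(t_0)-\tau_1^*(t_0+L)\bigr)+\mu a_0/4 .
\end{align*}
Some admissible $\lambda$ makes the first term in the last line nonnegative, and we select it.

Finally, replace the indicator functions in \eqref{eq:phi} by trapezoids with the same supports and a fixed, large slope. This changes $\phi$ arbitrarily little in $L^1$. Hence it changes $X$, $\dot\tau$ and the integral arbitrarily little, and with $c_1=\mu a_0/8$ we obtain the following lemma.

\begin{lem}\label{lem:cycle}
In the above setting, for every $\epsilon_1\in(0,1)$ there are $L,c_1>0$ with the following property. For each $t_0\ge0$ there is an offset $\phi$, supported in $[t_0,t_0+L]$, bounded by $1$ and Lipschitz uniformly in $t_0$, such that the solution of \eqref{eq:virtual}, \eqref{eq:offset} with $X(t_0)=X^*(t_0)$ satisfies
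\[
\|X-X^*\|\le\epsilon_1\ \text{ on }[t_0,t_0+L],\qquad -\int_{t_0}^{t_0+L}\dot\tau^\top\phi\,dt\ge c_1 .
\]
\end{lem}

\subsection{Output feedback}
We now let the real robot repeat this cycle forever. Given $\epsilon\in(0,1)$, choose $\epsilon_1$ such that closed-loop solutions starting within $2\epsilon_1$ of $X^*$ stay within $\epsilon/2$ of it and converge to it uniformly. Apply Lemma~\ref{lem:cycle}. By Gronwall's inequality there is $\epsilon_2\in(0,\epsilon/2)$ such that its conclusions, with $2\epsilon_1$ and $3c_1/4$ in place of $\epsilon_1$ and $c_1$, hold for all initial states within $\epsilon_2$ of $X^*(t_0)$. Choose $P\ge L$ so that all these solutions are within $\epsilon_2/2$ of $X^*$ at time $t_0+P$. From now on $\phi$ is the sum of the offsets for $t_0=0,P,2P,\dots$. It is bounded and Lipschitz.

In Proposition~\ref{prop:mimic}, take as auxiliary system the actual controller \eqref{eq:xi} together with the virtual robot \eqref{eq:virtual}, and put
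\[
X=(q_v,\dot q_v,\xi),\qquad X_0=X^*(0),\qquad \bar q=q_v+\phi(t).
\]
The virtual robot acts neither on $q$ nor on $\xi$, so $(q,\dot q,\xi)$ is a solution of the actual closed loop. The estimates below hold until \eqref{eq:stop} fails. Their constants do not depend on $\Lambda$, on $T(0)$, on $\delta\le1$ or on $F$ with $\|F\|\le1$.

The state $X$ satisfies \eqref{eq:virtual}, \eqref{eq:offset} with the additional term $G\dot w$. The integral of this term over any interval is at most $2\|G\|\delta$ in norm. On each block $[iP,(i+1)P]$, Gronwall's inequality in integral form then shows that $X$ is within $K\delta$ of the solution of \eqref{eq:virtual}, \eqref{eq:offset} with the same state at time $iP$. For small $\delta$, induction on $i$ gives $\|X(iP)-X^*(iP)\|\le\epsilon_2$ and
\begin{equation}\label{eq:blocks}
\|X(t)-X^*(t)\|\le\epsilon,\qquad -\int_{iP}^{(i+1)P}\dot\tau^\top\phi\,dt\ge c_1/2 ,
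\end{equation}
the latter for every completed block.

By \eqref{eq:mimic} and \eqref{eq:blocks}, $\|q\|\le\sup\|q^*\|+2+R$. It matters here that $R$ does not depend on $\delta$. It follows that $\|\dot\xi\|\le K$. Since $\dot\tau$ is a regular function of $(t,\xi)$, it is Lipschitz in time, with $\|\ddot\tau\|\le K$ almost everywhere. Fix $\delta$ so small that, in addition, $\|\ddot\tau\|\delta\le c_1/(4P)$. Then \eqref{eq:work}, \eqref{eq:blocks} and the boundedness of $U$ give a constant $K_1$ with
\begin{equation}\label{eq:power}
\int_{t_1}^{t_2}(\tau-g)^\top\dot q\,dt\ge c_2(t_2-t_1)-K_1\quad(t_1\le t_2),\qquad c_2=\frac{c_1}{4P}.
\end{equation}
By \eqref{eq:blocks} and \eqref{eq:mom}, $\|X\|+|p_1|\le K$. We fix $\Lambda$ above this bound, so that the first two inequalities in \eqref{eq:stop} cannot fail.

It remains to control $T$. Put $\beta=2\|F\|/\min_q\lambda_{\min}(M(q))$, so that $\dot T\ge(\tau-g)^\top\dot q-\beta T$. Let $I(s)$ be the integral in \eqref{eq:power} over $[s,t]$. Variation of constants and an integration by parts give
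\begin{align}
T(t)&\ge e^{-\beta t}\bigl(T(0)+I(0)\bigr)+\beta\int_0^te^{-\beta(t-s)}I(s)\,ds\notag\\
&\ge e^{-\beta t}T(0)+c_2\int_0^te^{-\beta s}ds-K_1 .\label{eq:growth}
\end{align}
Choose $T(0)\ge T_0$ with $T(0)>2K_1$, and so large that $T>T(0)/2$ implies $\|\dot q\|\ge1+\sup\|\dot q^*\|$. Reduce $f_0$ so that $f_0\le1$ and $\beta T(0)\le c_2$. Then \eqref{eq:growth} gives $T(t)\ge T(0)-K_1>T(0)/2$, and \eqref{eq:stop} never fails. Since $T(t)>K_1$, it also gives $2T(t)\ge\frac12c_2\min\{t,1/\beta\}$. Our main result is thereby proved.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:steer} hold, and let $t_s,t_a>0$. Consider a regular controller for which the closed loop with \eqref{eq:robot}--\eqref{eq:lags} and $F=0$ has a bounded, locally uniformly asymptotically stable solution $(q^*,\dot q^*,\xi^*)$. For every $\epsilon>0$ there are $c,f_0>0$ such that, whenever $\|F\|\le f_0$, the closed loop has a solution with bounded $q$ that satisfies, for all $t\ge0$,
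\[
\|\xi(t)-\xi^*(t)\|\le\epsilon,\quad\ \|\dot q(t)-\dot q^*(t)\|\ge1,\quad\ \|\dot q(t)\|^2\ge c\min\{t,1/\|F\|\}.
\]
For $F=0$ the last bound reads $\|\dot q(t)\|^2\ge ct$. In particular, for $F=0$ no regular controller makes an equilibrium, or any other bounded closed-loop solution, uniformly globally asymptotically stable.
\end{thm}

\begin{rem}
The proof uses only the form \eqref{eq:xi} and the fact that $q$ does not enter $\dot\tau$. It therefore covers any strictly proper linear sensor and drive dynamics. Both lags are used in bounding $\ddot\tau$, and no claim is made when one of them is absent.
\end{rem}

\section{A gain schedule for arms that cannot hide their speed}\label{sec:schedule}
The lags alone are not responsible for the obstruction. In this section Assumption~\ref{ass:steer} is replaced by the following one, and $U$ may depend on all joints.

\begin{ass}\label{ass:arm}
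$F=0$, and one of the following holds:
\begin{itemize}
\item[(i)] $n=2$;
\item[(ii)] $n=3$, $m_{12}=m_{13}=0$, and $m_{22},m_{23},m_{33}$ depend only on $q_3$.
\end{itemize}
\end{ass}

Case (i) contains the frictionless version of the two-link arm of \cite{CDL}. Case (ii) contains the anthropomorphic arm with thin links and no offsets.

\subsection{A speed bound from lagged positions}
On the interval $[t-1,t]$, put $J=1+\int(\|y\|+\|\tau\|+\|u\|)$. Let $\varphi\ge0$ be a smooth bump of fixed shape and unit integral, supported inside the interval. Since $q=y+t_s\dot y$, integration by parts gives
\begin{equation}\label{eq:test}
\Bigl\|\int\varphi q\Bigr\|+\Bigl\|\int\dot\varphi q\Bigr\|\le KJ .
\end{equation}
By \eqref{eq:balance}, both $\sqrt{1+T}$ and $p_1$ vary by at most $KJ$ over the interval.

We have $p_1/m_{11}=\dot\psi$, where $\psi=q_1+\int_0^{q_2}m_{12}/m_{11}$ in case (i) and $\psi=q_1$ in case (ii). By periodicity, $\psi$ is a linear function of $q$ plus a bounded one. Thus \eqref{eq:test} gives $|\int\varphi\,p_1/m_{11}|\le KJ$. By the mean value theorem $|p_1|\le KJ$ at some instant, and therefore on the whole interval.

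In case (ii) it follows that $|\dot q_1|\le KJ$. The equation
\[
\dot p_2=\tau_2-g_2+\tfrac12\frac{\partial m_{11}}{\partial q_2}\dot q_1^2
\]
then shows that $p_2$ varies by at most $KJ^2$. Moreover, $p_2/m_{22}$ is the derivative of $q_2+\int_0^{q_3}m_{23}/m_{22}$, so the same argument gives $|p_2|\le KJ^2$.

In both cases, \eqref{eq:test} provides an instant with $|\dot q_n|\le KJ$. The numbers $p_1,\dots,p_{n-1},\dot q_n$ determine $\dot q$ through a uniformly bounded matrix. Hence $\|\dot q\|\le KJ^2$ at that instant and, by the bound on the variation of $\sqrt{1+T}$, throughout the interval. Now \eqref{eq:test} bounds $q$. Finally, $\|y\|+\|\tau\|\le J$ at some instant, and \eqref{eq:lags} bounds the variations of $y$ and $\tau$. Altogether, for a solution starting at $t_0$,
\begin{equation}\label{eq:cert}
\|x(t)\|\le\begin{cases}KJ^2,&t\ge t_0+1,\\[2pt] K\bigl(1+\|x(t_0)\|+\int_{t_0}^t\|u\|\bigr),&t_0\le t\le t_0+1,\end{cases}
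\end{equation}
where the second line follows directly from \eqref{eq:lags} and \eqref{eq:balance}.

This bound can be computed online through the scalar filter
\begin{equation}\label{eq:r}
\dot r=-r+\|y\|+\|\tau\|+\|u\| .
\end{equation}
The integrals occurring in \eqref{eq:cert} are at most $e(|r(t)|+e^{t_0-t}|r(t_0)|)$. Put $N_0=1+\|x(t_0)\|+|r(t_0)|$. For every sufficiently large $c_*$, independent of the solution, we conclude that
\begin{equation}\label{eq:valid}
\|x(t)\|\le c_*\bigl(1+r(t)^2\bigr)
\end{equation}
whenever $t\ge t_0+N_0$ or $|r(t)|\ge N_0$.

\subsection{Reduced-order observer and tracking}
Let $q_d$ be a smooth reference that is bounded on $\R$ together with each of its derivatives. Let $x_d$ and $u_d$ be the corresponding bounded state and input, and take $c_*>1+\sup\|x_d\|$. Write \eqref{eq:robot} as $\ddot q=\Phi(x)$. One more differentiation defines the linearizing feedback $u_0(t,x)$ through
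\begin{equation}\label{eq:lin}
\Bigl(\frac d{dt}+1\Bigr)^3(q-q_d)=\frac1{t_a}M(q)^{-1}\bigl(u-u_0(t,x)\bigr).
\end{equation}
The maps $\Phi$ and $u_0$ and their first derivatives grow polynomially in $x$, uniformly in $t$. With the scheduled gain $k=k_0(1+r^2)^m$, $k_0\ge1$, we estimate $q$ and $\dot q$ by
\begin{equation}\label{eq:observer}
\begin{aligned}
\hat x_1&=z_1+2kt_sy,&\quad\dot z_1&=\hat x_2-2k(\hat x_1-y)-2\dot kt_sy,\\
\hat x_2&=z_2+k^2t_sy,&\dot z_2&=\Phi(\hat x)-k^2(\hat x_1-y)-2k\dot kt_sy .
\end{aligned}
\end{equation}
Here $\dot k$ is obtained from \eqref{eq:r}, and $\hat x$ is the projection of $\col(\hat x_1,\hat x_2,y,\tau)$ onto the ball of radius $c_*(1+r^2)$.

The scaled error $\varepsilon=\col(k(q-\hat x_1),\dot q-\hat x_2)$ obeys
\[
\dot\varepsilon=k\mathcal A\varepsilon+\begin{bmatrix}(\dot k/k)\varepsilon_1\\ \Phi(x)-\Phi(\hat x)\end{bmatrix},\qquad\mathcal A=\begin{bmatrix}-2I&I\\-I&0\end{bmatrix}.
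\]
Let $W=(\varepsilon^\top S\varepsilon)^{1/2}$, where $S\mathcal A+\mathcal A^\top S=-I$. Projection onto a ball is nonexpansive. We can therefore choose the integer $m$ and a function $\ell=K(1+r^2)^m$, both independent of $k_0$, such that \eqref{eq:valid} implies
\[
\|\Phi(x)-\Phi(\hat x)\|+\|u_0(t,x)-u_0(t,\hat x)\|\le\ell W,
\]
and also implies $|\dot r|\le\ell$ when $u=u_0(t,\hat x)$. Hence there are $c_3,K_2>0$, depending only on $S$, such that for all large $k_0$
\begin{equation}\label{eq:W}
\dot W\le\bigl(-2c_3k+K_2|\dot k|/k\bigr)W\qquad\text{whenever \eqref{eq:valid} holds.}
\end{equation}

Consider first an open-loop input. Since $\dot r\ge-|r|$, we have $|\dot r|\le\dot r+2|r|$, so
\begin{equation}\label{eq:kvar}
\int_{t_1}^{t_2}\frac{|\dot k|}{k}\,dt\le2m\bigl[\operatorname{arsinh}r\bigr]_{t_1}^{t_2}+4m(t_2-t_1).
\end{equation}
Take $c_3k_0\ge4mK_2$. The observer has no finite escape time, because it is linear in $z$ apart from a saturated term. If $u$ grows at most polynomially in time, so do $x$ and $r$. Then \eqref{eq:W} and \eqref{eq:kvar}, used for $t\ge t_0+N_0$, show that $W\to0$ exponentially. If instead the observer is fed with arbitrary bounded signals $(y,\tau,u)$, then $r$, $k$ and $\dot k$ are bounded. In that case $\col(kz_1,z_2)$ obeys the same linear equation as $\varepsilon$ with a bounded forcing term, and by \eqref{eq:kvar} it is bounded as well.

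Now close the loop with $u=u_0(t,\hat x)$. Under \eqref{eq:valid} we have $|\dot k|/k\le m\ell$. For large $k_0$ this gives
\begin{equation}\label{eq:closed}
\dot W\le-c_3kW,\qquad\|u-u_0(t,x)\|\le kW .
\end{equation}
At times when \eqref{eq:valid} fails, we have $t<t_0+N_0$ and $|r|<N_0$. At such times $k$ and $u$ are bounded in terms of $N_0$, and by \eqref{eq:cert} so are $x$ and $\dot r$. Thus $\dot W\le K(1+W)$ and $\|u-u_0(t,x)\|\le K$ there, with $K$ depending on $N_0$.

Combining the two cases, $W$, $\int kW$ and $\int\|u-u_0(t,x)\|$ are bounded on the maximal interval of existence, in terms of the size of the initial state only. By \eqref{eq:lin} and \eqref{eq:lags}, $x$ is bounded. Then $\hat x$, $u$, $r$ and $z$ are bounded too, and the solution is complete.

After time $t_0+N_0$, \eqref{eq:closed} makes $W$ decay exponentially. So do, in turn, $x-x_d$, $u-u_d$ and $r-r_d$, where $r_d$ is the solution of \eqref{eq:r} along the reference that is bounded on $\R$. These estimates are uniform in $t_0$ and over bounded sets of initial states. Finally, \eqref{eq:valid} holds as long as $\|x-x_d\|\le1$. For small initial errors, \eqref{eq:closed} thus applies from the start and gives $W\le W(t_0)$ and $\int\|u-u_0(t,x)\|\le W(t_0)/c_3$. With \eqref{eq:lin} and \eqref{eq:r}, this proves uniform stability. We collect these facts in a theorem.

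\begin{thm}\label{thm:pos}
Let Assumptions~\ref{ass:model} and~\ref{ass:arm} hold, let $t_s,t_a>0$, and let $q_d$ be smooth and bounded with bounded derivatives. Choose $c_*$, $m$ and $k_0$ sufficiently large, in this order. Then the observer \eqref{eq:r}, \eqref{eq:observer} has the following properties.
\begin{itemize}
\item For every input of at most polynomial growth and all initial conditions, the estimation errors tend to zero exponentially.
\item Bounded data $(y,\tau,u)$ produce estimates that are bounded in terms of the data bound and the initial state.
\item With $u=u_0(t,\hat x)$ it forms a regular controller, and the closed-loop solution $x=x_d$, $\varepsilon=0$, $r=r_d$ is uniformly globally asymptotically stable.
\end{itemize}
\end{thm}

\section{Example: a spherical wrist}\label{sec:wrist}
It remains to show that Assumption~\ref{ass:steer} is met by an actual mechanism. We consider three revolute axes through a common point, the first one vertical and the second one perpendicular to the other two. The joint variables are the $zxz$ Euler angles of the last link. Table~\ref{tab} describes a slightly asymmetric payload on light gimbals, with $\kappa>0$ small.

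\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
link 1, about the first axis & $\kappa^2/2$\\ \hline
link 2, isotropic & $\kappa^2/2$\\ \hline
link 3, transverse principal axes & $1+\kappa,\ 1-\kappa$\\ \hline
link 3, about the third axis & $1$\\ \hline
\end{tabular}
\caption{Moments of inertia about the center of the wrist}\label{tab}
\end{table}

The body angular velocity of the last link is given by $\Omega_1+\mathrm i\Omega_2=e^{-\mathrm iq_3}(\dot q_2+\mathrm i\dot q_1\sin q_2)$ and $\Omega_3=\dot q_3+\dot q_1\cos q_2$, and
\[
2T=\kappa^2\dot q_1^2+\tfrac12\kappa^2\dot q_2^2+(1+\kappa)\Omega_1^2+(1-\kappa)\Omega_2^2+\Omega_3^2 .
\]
Introduce
\[
\varrho=\frac{\kappa}{\sqrt{\kappa^2+\sin^2q_2}},\qquad\varsigma=\frac{\sin q_2}{\sqrt{\kappa^2+\sin^2q_2}} .
\]
In the velocities $(\dot q_2,\kappa\dot q_1/\varrho,\Omega_3)$, the form $2T$ has the matrix $I+\kappa E$, where
\[
E=\begin{bmatrix}\cos2q_3+\kappa/2&\varsigma\sin2q_3&0\\ \varsigma\sin2q_3&-\varsigma^2\cos2q_3&0\\0&0&0\end{bmatrix}.
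\]
Set $p_1=0$ and $p_3=\kappa j$. The flow on $\N_0$ is then the Hamiltonian flow, on the level $2H=1$, of
\begin{equation}\label{eq:H}
H=\tfrac12\Pi^\top(I+\kappa E)^{-1}\Pi,\qquad\Pi=\col(p_2,\,-j\varrho\cos q_2,\,\kappa j).
\end{equation}

We use two classical facts. First, hyperbolic periodic orbits persist under $C^1$-small changes of the vector field, and compact parts of their stable and unstable manifolds vary continuously in the $C^1$ topology \cite{PdM}. Second, a smooth planar diffeomorphism is $C^1$-conjugate to its linear part near a hyperbolic fixed point \cite{Hartman}.

\medskip\noindent{\it Four periodic orbits.}
Let $\vartheta\in\{0,\pi\}$. Since $H$ is even in the pair $(q_2-\vartheta,p_2)$, the set $q_2=\vartheta$, $p_2=0$ is invariant. It consists of two periodic orbits, with $j=\pm(1+\kappa^2)^{-1/2}$. On them $\dot q_1=-j\cos\vartheta/\kappa$ and $\dot q_3=j(1+\kappa^2)/\kappa$. The four orbits therefore have the displacements per period
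\begin{equation}\label{eq:four}
2\pi\Bigl(\pm\frac1{1+\kappa^2},\ 0,\ \pm1\Bigr),
\end{equation}
with independent signs.

Put $q_2=\vartheta+\kappa\chi$ and divide time by $\kappa$. The pairs $(\chi,p_2)$ and $(q_3,j)$ then obey Hamilton's equations for $H$. As $\kappa\to0$, $2H$ converges with all derivatives on compact sets to
\[
p_2^2+\frac{j^2}{1+\chi^2}.
\]
In the limit $j$ is constant, and the orbits $\chi=p_2=0$, $j=\pm1$ are hyperbolic. Their unstable and stable manifolds have the same value of $j$, with $p_2=\chi/\sqrt{1+\chi^2}$ and $p_2=-\chi/\sqrt{1+\chi^2}$ respectively. Hence the four orbits are hyperbolic for small $\kappa$. For any fixed $N$, their unstable and stable manifolds cross each of the sections $\chi=\pm N$ along curves that tend in $C^1$ to the circles $j=\pm1$.

\medskip\noindent{\it Transverse connections.}
Follow an orbit with $|j|\le6$ while $s=|q_2-\vartheta|$ increases from $N\kappa$ to $\pi-N\kappa$, for either direction of $q_2$. In this region $\varrho\le2/N$, and we always have $\kappa\le\sqrt2\varrho$. Thus \eqref{eq:H} gives $2H=p_2^2(1-\kappa\cos2q_3)+O(\varrho^2)$. For large $N$, the energy level can be solved as
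\[
p_2=\pm\bigl(1+\tfrac\kappa2\cos2q_3\bigr)+O(\varrho^2).
\]
The remainder bound also holds for two derivatives in $(q_3,j)$, uniformly in $q_2$ and $\kappa$. On the energy level, $dq_3/dq_2=-\kappa^{-1}\partial p_2/\partial j$ and $dj/dq_2=\kappa^{-1}\partial p_2/\partial q_3$. In both directions we get
\[
\frac{dq_3}{ds}=O(\varrho^2/\kappa),\qquad\frac{dj}{ds}=-\sin2q_3+O(\varrho^2/\kappa),
\]
with the remainders measured in $C^1$. Their total effect is controlled by
\[
\int_{N\kappa}^{\pi-N\kappa}\frac{\varrho^2}{\kappa}\,ds\le2\kappa\cot(N\kappa)\le\frac2N .
\]
By Gronwall's inequality, orbits entering with $|j|\le2$ keep $|j|<6$, and the transition map is within $O(1/N+N\kappa)$, in $C^1$, of
\[
(q_3,j)\mapsto(q_3,\ j-\pi\sin2q_3).
\]
Since $\pi>2$, the image under this map of either circle $j=\pm1$ crosses \emph{both} circles transversally. Fix $N$ large and then take $\kappa$ small. Each of the four orbits now has transverse heteroclinic connections to both orbits at the other value of $\vartheta$. For each such pair, $q_2$ changes by $\pi$ along one connection and by $-\pi$ along another.

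\medskip\noindent{\it Windows and passages.}
On a small section of each orbit, choose $C^1$ coordinates in which the return map is $(a,b)\mapsto(\lambda a,b/\lambda)$, with $|\lambda|>1$. Scale them to obtain a window on which $|q_2-\vartheta|<1$.

For large $l$, making $l$ turns near the orbit is a passage, with $A=\lambda^{-l}\alpha$ and $B=\lambda^{-l}b$. The $i$-th return is at distance $O(|\lambda|^{-i}+|\lambda|^{i-l})$ from the periodic orbit. The displacement is therefore $l$ times the corresponding vector \eqref{eq:four}, up to an error bounded independently of $l$.

A transverse connection leaves one window at a point $(a^+,0)$ and enters another at a point $(0,b^-)$, with $|a^+|,|b^-|<1$. Its transition map $(a,b)\mapsto(\bar a,\bar b)$ has $\partial\bar a/\partial a\ne0$. It can thus be written as $a=A_0(\bar a,b)$, $\bar b=B_0(\bar a,b)$ for small $(\bar a,b)$. Let $\lambda$ and $\bar\lambda$ be the multipliers of the two orbits. Adding $l$ turns before and after the connection gives
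\[
A=\lambda^{-l}A_0(\bar\lambda^{-l}\alpha,\lambda^{-l}b),\qquad B=\bar\lambda^{-l}B_0(\bar\lambda^{-l}\alpha,\lambda^{-l}b),
\]
which is a passage for large $l$. The second component of its displacement differs from $\pm\pi$ by less than $2$. Fix one such passage for each connection.

Let $\Sigma_0$ be one of the four windows and let $\nu$ be a unit vector. If $\nu=\pm e_2$, two connections in the appropriate direction form the chain required by Assumption~\ref{ass:steer}. Otherwise $\nu$ has a positive product with one of the vectors \eqref{eq:four}. In that case we go to the corresponding orbit, make sufficiently many turns, and return to $\Sigma_0$.

The hyperbolic orbits and their transverse connections persist under $C^2$-small changes of $M$. The second components of the vectors \eqref{eq:four} remain zero, being multiples of $2\pi$, and the vectors still positively span the plane orthogonal to $e_2$. The construction therefore applies to all nearby robots, and we have the following result.

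\begin{thm}\label{thm:wrist}
For every sufficiently small $\kappa>0$, the wrist of Table~\ref{tab} satisfies Assumption~\ref{ass:steer}. So does every three-joint robot that satisfies Assumption~\ref{ass:model}, has $U$ independent of $q_1$, and has an inertia matrix sufficiently $C^2$-close to that of this wrist. Theorems~\ref{thm:obs} and~\ref{thm:main} hold for all these robots and all $t_s,t_a>0$.
\end{thm}

\begin{rem}
Suppose that the links of the wrist have their centers of mass at the common point, and mount the wrist on a frictionless Cartesian gantry. The gantry dynamics decouple and can be counted as part of the controller. The frictionless conclusion of Theorem~\ref{thm:main} thus also holds for this six-joint robot.
\end{rem}

\section{Conclusions and discussion}\label{sec:concl}
When sensors and drives both have lags, the possibility of removing the speed bound depends on the free motion of the robot. For the frictionless arms of Section~\ref{sec:schedule}, lagged positions reveal the size of the velocity, and a scheduled gain gives global results. For an open set of frictionless three-joint robots around a spherical wrist, every regular controller that works locally can be led to feed an unbounded motion that it does not see. For these robots, semiglobal stabilization cannot be upgraded to uniform global asymptotic stabilization within this class of controllers.

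Theorem~\ref{thm:main} concerns the standard rigid model without joint limits. Its motions start from special initial conditions at high speed and may sweep many revolutions. The friction threshold depends on the controller, so a design that exploits a known $F\succ0$ is not excluded. Nor are non-Lipschitz controllers, or adaptive ones whose state is not asymptotically stable, although Theorem~\ref{thm:obs} shows that arbitrarily small noise can hide fast motions from them too. Finally, Assumptions~\ref{ass:steer} and~\ref{ass:arm} do not cover all robots. In particular, the case of the planar three-link arm remains open.

\end{document}
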